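# Mesh-independent localization of Young measures in the method of moments for planar nonconvex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments for the functional $\int_\Omega\varphi_1(x,\nabla u)+\varphi_0(x,u)\,\mathrm dx$, $\Omega\subset\mathbb R^n$, confines the discrete Young measure to a ball, whose radius must be large enough for the mesh at hand. We show that, for $n=2$, one radius serves for all mesh sizes $d$. Here $\varphi_1(x,\cdot)$ is any coercive polynomial of degree $p>n$ with Hölder coefficients; it need not be convex even near infinity. The domain is a convex polyhedron, the meshes are quasi-uniform, the boundary data are $C^{1,\alpha}$, and $\varphi_0(x,\cdot)$ is locally Lipschitz and decreases at most linearly. For $n\ge3$, the radius is $O(\log\log(1/d))$. It is bounded if $\varphi_1(x,\cdot)$ is homogeneous or agrees with its convex envelope outside a fixed ball. In the bounded cases, the semidefinite relaxation of order $\kappa$ has error $O(\kappa^{-2})$ uniformly in $d$.

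**Key Words.** Relaxed variational problems, method of moments, localizing matrix, finite elements, Lipschitz estimates.

**AMS Subject Classification:** 49J45, 49N60, 65N30, 90C22.

## 1 INTRODUCTION

Variational problems with a nonconvex potential generally have solutions only after relaxation by Young measures, cf. [20]. Meziat, Roubíček and Patiño [18] treated the problem

$$(\mathscr P)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\varphi_1(x,\nabla u(x))+\varphi_0(x,u(x))\,\mathrm dx,\\ \text{subject to}&u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_{\rm D},\end{cases}$$

with $\varphi_1(x,\cdot)$ a polynomial, by combining finite elements of size $d$ with Lasserre's moment relaxations [16] of order $\kappa$. For $n>1$, their semidefinite program contains a *localizing matrix*, built from the radius $\varrho_d$ of a ball that carries the optimal Young measure.

For each fixed mesh, such a ball exists by coercivity, which gives $\varrho_d\le Cd^{-n/p}$. We ask *whether the ball really has to grow when the mesh is refined*. The answer decides how the two discretization parameters interact. The error of the moment relaxation is estimated by $C\varrho_d^p\kappa^{-2}$, cf. Section 4, so coercivity alone guarantees convergence only for $\kappa\gg d^{-n/2}$.

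Throughout, $p$ is an even integer with $p>n\ge2$. For $n\le3$, this excludes no nonconvex coercive polynomial. With some $c_1,c_2>0$ and $0<\alpha\le1$, we assume:

- (1.1a) $\varphi_1(x,s)=\sum_{|\iota|\le p}g_\iota(x)s^\iota\ge c_1|s|^p-c_2$, where $g_\iota\in C^{0,\alpha}(\bar\Omega)$.
- (1.1b) $\varphi_0$ is a Carathéodory function, $\varphi_0(\cdot,0)\in L^1(\Omega)$, $\varphi_0(x,u)\ge-c_2(1+|u|)$, and $\varphi_0(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$.
- (1.1c) $\Omega$ is a bounded open convex polyhedron and $u_{\rm D}\in C^{1,\alpha}(\bar\Omega)$.
- (1.1d) $\mathcal T_d$, $0<d\le1/16$, is a conforming triangulation of $\Omega$ whose simplices have diameter at most $d$ and contain balls of radius $c_1d$.

Under (1.1), we prove that $\varrho_d$ is bounded for $n=2$, which is the multidimensional case computed in [18]. For $n\ge3$, we prove $\varrho_d\le C\log\log(1/d)$, and boundedness for two classes of potentials. Whether $\varrho_d$ is always bounded for $n\ge3$ is left open.

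The question amounts to $W^{1,\infty}$-stability of finite-element minimizers. This is classical for linear equations [9, 13, 19]. For nonlinear problems, maximum principles and, under uniform ellipticity, Hölder bounds are known on meshes satisfying angle conditions [7, 8]. For undiscretized problems, Lipschitz estimates are known under uniform convexity near infinity [5, 10] and for particular degenerate structures [3, 17, 22]. These results do not cover (1.1a), because the convex envelope of a polynomial may be affine along segments that fill whole sectors out to infinity, cf. Example 4.2.

As in the large-scale regularity theory of homogenization [1, 2], and in [9], we compare the discrete solution with exact ones at the scales above $d$. That method usually relies on a $C^{1,\alpha}$-estimate for the exact solutions, which is false here. We show instead that a bound valid outside a small set passes to much smaller scales with a small loss, and we add up the losses. We also borrow the Sobolev regularity of the stress [4], De Giorgi's truncation on level sets of the stress [17], and, in the plane, Lebesgue's circle argument and the conjugate equation, as used in [6, 15].

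Section 2 shows that discrete solutions almost minimize a continuous functional. Section 3 states the main result and proves it, first in the interior and then at the boundary. Section 4 draws the consequence for the method of moments. Standard facts about convex envelopes are proved in the Appendix.

## 2 THE DISCRETE RELAXED PROBLEM AND ALMOST MINIMALITY

Let $I_d$ denote nodal interpolation, and let $\varphi_S(s)$ be the mean value of $\varphi_1(\cdot,s)$ over $S\in\mathcal T_d$. The discrete relaxed problem is

$$(\mathscr{RP}_d)\qquad\begin{cases}\text{Minimize}&\displaystyle\sum_{S\in\mathcal T_d}|S|\int_{\mathbb R^n}\varphi_S\,\mathrm d\nu_S+\int_\Omega\varphi_0(x,u)\,\mathrm dx,\\ \text{subject to}&\nu_S\text{ a probability measure with mean }\nabla u|_S,\\ &u\text{ continuous and element-wise affine},\quad u=I_du_{\rm D}\text{ on }\partial\Omega.\end{cases}$$

The problem in [18] arises from it by identifying measures with equal moments up to order $p$. We define $\varrho_d$ as the least radius of a closed ball about $0$ that contains $\operatorname{supp}\nu_S$ for *every* solution and every $S$.

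Constants $C,c>0$ may depend on the data in (1.1), but not on the mesh or the solution. We write $a\simeq b$ for $ca\le b\le Ca$, and put $\langle s\rangle:=1+|s|$ and $p':=p/(p-1)$.

The convex envelope $\mathrm C\varphi(a)$ is the minimum of $\int\varphi\,\mathrm d\nu$ over probability measures with mean $a$. We call the minimizing measures *optimal at* $a$. For $\Lambda\ge1$, let $\mathcal F_\Lambda$ be the class of convex $F\in C^{1,1}_{\rm loc}(\mathbb R^n)$ with

$$F(0)=0,\quad F(s)\ge\Lambda^{-1}|s|^p-\Lambda,\quad|\nabla F(s)|\le\Lambda\langle s\rangle^{p-1},\quad|\nabla^2F(s)|\le\Lambda\langle s\rangle^{p-2}\ \text{ a.e.}\tag{2.1}$$

This class is invariant under the scaling $F\mapsto M^{-p}F(\pm M\,\cdot)$, $M\ge1$. We put
$$D(s,t):=F(s)-F(t)-\nabla F(t)\cdot(s-t)\ge0.$$

**Lemma 2.1.** (Cf. [12, 14] and the Appendix.)

(i) *Let $\varphi$ be $\varphi_1(x,\cdot)$ or $\varphi_S$. Then $\mathrm C\varphi-\mathrm C\varphi(0)\in\mathcal F_\Lambda$, with $\Lambda$ depending only on the data. If $\nu$ is optimal at $a$, then $|t|\le C\langle a\rangle$ and $\nabla\varphi(t)=\nabla\mathrm C\varphi(a)$ for all $t\in\operatorname{supp}\nu$.*

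(ii) *Every $F\in\mathcal F_\Lambda$ satisfies, with constants depending only on $n,p,\Lambda$,*

$$\langle\nabla F(s)\rangle\simeq\langle s\rangle^{p-1},\tag{2.2a}$$
$$\langle s\rangle^p\le C\big(\langle t\rangle^p+D(s,t)\big),\tag{2.2b}$$
$$|\nabla F(s)-\nabla F(t)|^2\le C(\langle s\rangle+\langle t\rangle)^{p-2}D(s,t).\tag{2.2c}$$

A pair $(u_d,\nu)$ solves $(\mathscr{RP}_d)$ precisely when each $\nu_S$ is optimal at $\nabla u_d|_S$ and $u_d$ minimizes
$$\Phi_d(u):=\sum_S|S|\,\mathrm C\varphi_S(\nabla u|_S)+\int_\Omega\varphi_0(x,u)\,\mathrm dx .$$
Solutions exist by coercivity. We fix one and put $w:=u_d-I_du_{\rm D}$, extended by zero outside $\Omega$. From $\Phi_d(u_d)\le\Phi_d(I_du_{\rm D})$ and $p>n$, we get

$$\|\nabla w\|_{L^p}+\|w\|_{L^\infty}\le C.\tag{2.3}$$

The quantity to be estimated is
$$\mathcal E(x_0,r):=r^{-n}\int_{B_r(x_0)}\langle\nabla w\rangle^p\,\mathrm dx .$$
We omit the centre when it is clear. Let $\beta:=\min(\alpha,1/2)$, and fix $\bar r\le1$ such that $\Omega$ contains a ball $B_{4\bar r}(y)$.

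**Proposition 2.2.** *Let $x_0\in\bar\Omega$, $0<r\le\bar r$, and $G(s):=\mathrm C\varphi_1(x_0,\nabla u_{\rm D}(x_0)+s)$. Then, for every $v\in w+W_0^{1,p}(\Omega\cap B_r(x_0))$,*

$$r^{-n}\int_{B_r(x_0)}G(\nabla w)-G(\nabla v)\,\mathrm dx\le C\Big(r+\frac dr\Big)^\beta\mathcal E(x_0,2r).\tag{2.4}$$

*Proof.* After adding a constant, we have $G\simeq\langle\cdot\rangle^p$. Put $E:=\int_{B_{2r}}\langle\nabla w\rangle^p$. We may assume that $d/r$ is small and that the left-hand side of (2.4) is positive, since otherwise (2.4) is trivial. Then $\int_{B_{2r}}\langle\nabla v\rangle^p\le CE$. We construct a discrete competitor from $v$.

Let $\ell:=\sqrt{dr}\ge d$. Let $\zeta$ be a translate of a fixed smooth probability density, supported in $B_{2\bar r}(x_0-y)$, and put
$$v_\ell(x):=\int v(x+\ell\xi)\zeta(\xi)\,\mathrm d\xi .$$
If $x\in B_{2r}\setminus\Omega$ and $\xi\in\operatorname{supp}\zeta$, then $x-\xi\in\Omega$, so $x+\ell\xi\notin\Omega$ by convexity. Hence $v_\ell=0$ on $B_{2r}\setminus\Omega$.

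Fix $C_0$ with $1+|\xi|\le C_0$ on $\operatorname{supp}\zeta$. Let $m(x)$ be the mean value of $|\nabla v|$ over $B_{C_0\ell}(x)$. For $x\in S$, we have
$$|\nabla v_\ell|+\ell|\nabla^2v_\ell|\le Cm(x)\quad\text{on }S.\tag{2.5}$$

The set $B_{2r}\setminus B_r$ contains at least $cr/\ell$ disjoint annuli of the form $\mathcal A=\{x:\,||x-x_0|-\rho|<(C_0+2)\ell\}$. Choose one with $\int_{\mathcal A}\langle\nabla w\rangle^p\le C(\ell/r)E$. Take a cut-off function $\eta$ with $\eta=1$ on $B_\rho$, $\eta=0$ outside $B_{\rho+\ell}$, and $|\nabla\eta|\le2/\ell$. Put
$$v_d:=I_d\big(w+\eta(v_\ell-w)\big).$$
This function vanishes on $\partial\Omega$, and we extend it by zero. It equals $w=v$ outside $B_{\rho+2\ell}$.

By (2.5) and the element-wise $W^{1,\infty}$-estimates for $I_d$,

$$|\nabla v_d-\nabla v_\ell|\le C\frac d\ell\,m\quad\text{on }B_{\rho-\ell},\qquad|\nabla v_d|\le C\Big(|\nabla w|+m+\frac{|v_\ell-w|}\ell\Big)\quad\text{on }B_{\rho+2\ell}\setminus B_{\rho-\ell}.$$

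Since $v=w$ on $\mathcal A$, the last expression has $L^p$-norm at most $C\|\nabla w\|_{L^p(\mathcal A)}$ on the indicated annulus. Jensen's inequality gives $\int_{B_{\rho-\ell}}G(\nabla v_\ell)\le\int_{B_{\rho-\ell}\cup\mathcal A}G(\nabla v)$. Altogether,

$$\int_{B_{2r}}G(\nabla v_d)-G(\nabla v)\le C\Big(\frac d\ell+\frac\ell r\Big)E\le C\sqrt{d/r}\,E.\tag{2.6}$$

In particular, $v_d$ also satisfies (2.3).

Now we use $\Phi_d(u_d)\le\Phi_d(I_du_{\rm D}+v_d)$. By (1.1b) and Poincaré's inequality, the $\varphi_0$-terms differ by at most $C\int|w-v_d|\le CrE$. If $S$ meets $B_{2r}$, then $|\nabla I_du_{\rm D}-\nabla u_{\rm D}(x_0)|\le Cr^\alpha$ on $S$. Moreover,
$$|\mathrm C\varphi_S(a)-\mathrm C\varphi_1(x_0,a)|\le Cr^\alpha\langle a\rangle^p,$$
as one sees by testing each envelope with a measure optimal for the other and using Lemma 2.1(i). Therefore $\int_{B_{2r}}G(\nabla w)-G(\nabla v_d)\le Cr^\alpha E$. Adding (2.6) gives (2.4). □

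## 3 POLYNOMIAL POTENTIALS, BOUNDS ON THE RADIUS

**Proposition 3.1.** (Main result.) *Let $p>n\ge2$ and let* (1.1) *hold. Then:*

(i) *If $n=2$, then $\varrho_d\le C$.*

(ii) *If $n\ge3$, then $\varrho_d\le C\log\log(1/d)$.*

(iii) *If $n\ge3$, then $\varrho_d\le C$ under either of the following conditions:*

$$\varphi_1(x,\cdot)\text{ is a form of degree }p\text{ plus an affine function, for all }x\in\bar\Omega;\tag{3.1a}$$
$$\text{for some }R_0,\quad\varphi_1(x,s)=\mathrm C\varphi_1(x,s)\ \text{ for all }x\in\bar\Omega,\ |s|\ge R_0.\tag{3.1b}$$

*The same bounds hold for $\|\nabla u_d\|_{L^\infty(\Omega)}$.*

The proof is completed at the end of Section 3.3.

### 3.1 Gauges

By (2.2c), a small excess of energy controls the stress $\nabla F(\nabla u)$, although it need not control $\nabla u$. We therefore measure gradients by a function of the stress. A *gauge* for $F\in\mathcal F_\Lambda$ is a function $N:\mathbb R^n\to[0,\infty)$ with

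$$\Lambda^{-1}\langle s\rangle\le1+N(s)\le\Lambda\langle s\rangle,\qquad|N(s)-N(t)|^{p-1}\le\Lambda|\nabla F(s)-\nabla F(t)|.\tag{3.2}$$

We enlarge $\Lambda$ when necessary. By (2.2a), $|\nabla F|^{1/(p-1)}$ is a gauge, and we use it for $n=2$. For $n\ge3$ we need nearly convex sublevel sets. We say that $N$ has *defect* $\vartheta\ge0$ if

$$\operatorname{conv}\{N\le\lambda\}\subset\{N\le\lambda+\vartheta\}\qquad\text{for all }\lambda\ge1.$$

For $M\ge1$, the function $N(M\,\cdot)/M$ is then a gauge for $M^{-p}F(M\,\cdot)$, with the same $\Lambda$ and with defect $\vartheta/M$.

**Lemma 3.2.** *The function $F=\mathrm C\varphi_1(x,\cdot)-\mathrm C\varphi_1(x,0)$ has a gauge with a defect $\vartheta$, where $\Lambda$ and $\vartheta$ do not depend on $x$. Under* (3.1a) *or* (3.1b)*, one can take $\vartheta=0$.*

*Proof.* Write $\varphi=\varphi_1(x,\cdot)$. Let $F^*$ be the convex conjugate of $F$, and put
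$$P(s):=s\cdot\nabla F(s)-F(s)=F^*(\nabla F(s))\ge0,\qquad N:=(1+P)^{1/p}.$$
Up to a constant, $P$ is the maximal value in the Weierstrass maximum principle, cf. [18, (A.11)].

Since $1+F^*(\sigma)\simeq\langle\sigma\rangle^{p'}$, (2.2a) gives $N\simeq\langle\cdot\rangle$. Since $s$ is a subgradient of $F^*$ at $\nabla F(s)$,
$$\max(N(s),N(t))\,|N(s)-N(t)|^{p-1}\le|P(s)-P(t)|\le(|s|+|t|)\,|\nabla F(s)-\nabla F(t)|.$$
Thus $N$ is a gauge.

If $\nu$ is optimal at $s$, Lemma 2.1(i) gives
$$P(s)-(p-1)F(s)=\int\big(t\cdot\nabla\varphi(t)-p\varphi(t)\big)\,\nu(\mathrm dt)+p\,\mathrm C\varphi(0).$$
By Euler's identity, the integrand has degree at most $p-1$. Hence $N^p$ differs from a convex function by at most $C\langle s\rangle^{p-1}$. The set $\operatorname{conv}\{N\le\lambda\}$ lies in $B_{C\lambda}$, so on it $N^p\le\lambda^p+C\lambda^{p-1}\le(\lambda+C)^p$. This proves the first assertion. Under (3.1a), the integrand is affine, so $P$ is convex and $\vartheta=0$.

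Under (3.1b), take instead $N(s):=\max(|s|,R_0)$. Only the second inequality in (3.2) needs proof. Let $l:=N(s)-N(t)>0$. The part of the segment $[t,s]$ of length $l$ that ends at $s$ lies outside $B_{R_0}$. On it, the second derivative of $F$ with respect to arc length is a nonnegative polynomial of degree $p-2$, with leading coefficient at least $c_1$. By scaling and equivalence of norms, its integral is at least $cl^{p-1}$. Since $F$ is convex on the rest of the segment, $|\nabla F(s)-\nabla F(t)|\ge cl^{p-1}$. □

### 3.2 The interior estimate

The next lemma says that raising the level slightly makes the excess above it smaller by a power. Put $\gamma:=1/(np(n+5))$.

**Lemma 3.3.** *Let $F\in\mathcal F_\Lambda$ have a gauge $N$. If $n=2$, let $N=|\nabla F|^{1/(p-1)}$ and $\theta=0$. If $n\ge3$, let $N$ have defect $\theta\le1$. Let $u\in W^{1,p}(B_1)$ satisfy*

$$\int_{B_1}(N(\nabla u)-1)_+^p\le\varepsilon,\qquad\int_{B_1}F(\nabla u)-F(\nabla v)\le\Lambda\varepsilon^4\quad\text{for all }v\in u+W_0^{1,p}(B_1).$$

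*If $0<\varepsilon\le\bar\varepsilon(n,p,\Lambda)$, then*

$$\int_{B_{1/2}}\big(N(\nabla u)-1-\theta-5\varepsilon^\gamma\big)_+^p\le C(n,p,\Lambda)\,\varepsilon^{1+1/n}.\tag{3.3}$$

*Proof. Step 1: a smooth comparison function.* Define $\tilde F$ by mollifying $F$ at scale $\varepsilon^4$, adding $\varepsilon^4(1+|s|^2)^{p/2}$, and subtracting the value at $0$. Then $\tilde F\in\mathcal F_C$ and
$$|\tilde F(s)-F(s)|+\langle s\rangle|\nabla\tilde F(s)-\nabla F(s)|\le C\varepsilon^4\langle s\rangle^p.\tag{3.4}$$
Let $h$ minimize $\int_{B_1}\tilde F(\nabla h)$ over $u+W_0^{1,p}(B_1)$. Since $\tilde F$ is smooth and uniformly elliptic with $p$-growth, $h\in C^\infty(B_1)$ by the De Giorgi and Schauder theories [11]. We use this only qualitatively.

Put $\sigma:=\nabla\tilde F(\nabla h)$, $A:=\nabla^2\tilde F(\nabla h)$ and $H:=\nabla^2h$. Then $\operatorname{div}\sigma=0$ and $\nabla\sigma=AH$. Both $\nabla u$ and $\nabla h$ are bounded by $C$ in $L^p(B_1)$. So, with $\tilde D$ defined from $\tilde F$,
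$$\int_{B_1}\tilde D(\nabla u,\nabla h)=\int_{B_1}\tilde F(\nabla u)-\tilde F(\nabla h)\le C\varepsilon^4 .$$
By (2.2c), Hölder's inequality and (3.4), it follows that $\|\nabla F(\nabla u)-\sigma\|_{L^{p'}(B_1)}\le C\varepsilon^2$.

The map $\nabla F$ is onto $\mathbb R^n$. By (3.2), $N=\Psi\circ\nabla F$ for a function $\Psi$ with $|\Psi(a)-\Psi(b)|^{p-1}\le\Lambda|a-b|$. Put $\tilde N:=\Psi\circ\nabla\tilde F$ and $Z:=\Psi(\sigma)=\tilde N(\nabla h)$. Then $1+\tilde N\simeq\langle\cdot\rangle$ by (2.2a), and

$$\int_{B_1}|N(\nabla u)-Z|^p\le C\varepsilon^2 .$$

It therefore suffices to prove (3.3) with $Z$ in place of $N(\nabla u)$. With $\delta:=\varepsilon^\gamma$, we also have

$$X:=\int_{\{Z>1+\delta\}}\langle\nabla h\rangle^p\le C\delta^{-p}\int_{B_1}(Z-1)_+^p\le C\delta^{-p}\varepsilon.\tag{3.5}$$

In particular, $\{Z\le1+\delta\}$ is nonempty.

*Step 2: Caccioppoli inequality.* For a unit vector $e$, we have $\operatorname{div}(A\nabla(e\cdot\nabla h))=0$. Test this equation with $\eta^2(e\cdot\nabla h-b)_+$, where $\eta$ is a cut-off function and $|b|\le C$. Using only the upper bound on $A$, we obtain

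$$\int_{B_{3/4}\cap\{e\cdot\nabla h>b\}}|A^{1/2}He|^2\le C\int_{\{e\cdot\nabla h>b\}}\langle\nabla h\rangle^p.\tag{3.6}$$

Let $\lambda:=1+\theta+4\delta$ and
$$z:=\langle\sigma\rangle^{p'/2-1}\operatorname{dist}\big(\sigma,\{\Psi\le\lambda\}\big).$$
This function is locally Lipschitz and vanishes where $Z\le\lambda$. We have $\langle\sigma\rangle^{p'/2-1}\simeq\langle\nabla h\rangle^{1-p/2}$ and $|A^{1/2}|\le C\langle\nabla h\rangle^{p/2-1}$. Hence

$$\int_{B_1}z^2\le CX,\qquad|\nabla z|\le C|A^{1/2}H|\,\mathbf 1_{\{Z>\lambda\}}\quad\text{a.e.}\tag{3.7}$$

Where $Z>\lambda+\delta$, the distance in the definition of $z$ is at least $c(Z-\lambda)^{p-1}\ge c\delta^{p}\langle\sigma\rangle$. Thus

$$z^2\ge c\,\delta^{2p}Z^p\qquad\text{on }\{Z>\lambda+\delta\}.\tag{3.8}$$

*Step 3: the case $n=2$.* Apply (3.6) with $b=0$ and $e=\pm e_1,\pm e_2$, noting that $He=0$ a.e. on $\{e\cdot\nabla h=0\}$. This gives $\int_{B_{3/4}}|\nabla z|^2\le C$. For a.e. $\rho\in(1/2,3/4)$, we have $\max_{\partial B_\rho}z^2\le C\int_{\partial B_\rho}(z^2+z|\nabla z|)$. Integrating in $\rho$, we find a circle $\partial B_\rho$ on which
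$$z^2\le C(X+X^{1/2})\le C\delta^{6p},$$
because $\varepsilon=\delta^{14p}$. By (3.8), $Z\le\lambda+\delta$ on this circle if $\bar\varepsilon$ is small.

Let $Q$ be the rotation by $\pi/2$. From $\operatorname{div}\sigma=0$ we get $Q\nabla\sigma_2=A\nabla\partial_1h$ and $Q\nabla\sigma_1=-A\nabla\partial_2h$. Hence both components of $\sigma$ solve the linear elliptic equation
$$\operatorname{div}(Q^\top A^{-1}Q\nabla\sigma_i)=0 .$$
By the maximum principle for each $e\cdot\sigma$, the function $Z=|\sigma|^{1/(p-1)}$ is at most $\lambda+\delta$ in all of $B_\rho$. This proves (3.3).

*Step 4: the case $n\ge3$.* The set $K:=\operatorname{conv}\{\tilde N\le1+\delta\}$ is nonempty and compact, and lies in a ball $B_C$. On that ball $|\tilde N-N|\le\delta$, by (3.4). By the definition of the defect, $\tilde N\le\lambda-\delta$ on $K$. The Hölder continuity of $\tilde N$ then gives
$$\operatorname{dist}(\nabla h,K)\ge c\delta^p\qquad\text{on }\{Z>\lambda\}.$$

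Put $b(e):=\max_{t\in K}e\cdot t$. At each point of $\{Z>\lambda\}$, the inequality $e\cdot\nabla h>b(e)$ holds for all $e$ in a spherical cap of radius $c\delta^p$. The cap is centred at the direction from the nearest point of $K$ to $\nabla h$. The integral of $|A^{1/2}He|^2$ over such a cap is at least $c\delta^{p(n+1)}|A^{1/2}H|^2$.

On the other hand, $\{e\cdot\nabla h>b(e)\}\subset\{Z>1+\delta\}$ for every $e$. We integrate (3.6), with $b=b(e)$, over the unit sphere and use (3.7). This yields
$$\|z\|^2_{W^{1,2}(B_{1/2})}\le C\delta^{-p(n+1)}X.$$
Since $|\{z>0\}|\le X$, the inequalities of Hölder and Sobolev, together with (3.8) and (3.5), give
$$\int_{B_{1/2}\cap\{Z>\lambda+\delta\}}Z^p\le C\delta^{-p(n+3)}X^{1+2/n}\le C\delta^{-p(n+5)}\varepsilon^{1+2/n}=C\varepsilon^{1+1/n}.\qquad\square$$

From now on, $\vartheta$ is the defect from Lemma 3.2 if $n\ge3$, and $\vartheta:=0$ if $n=2$.

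**Proposition 3.4.** *Let $x_0\in S\in\mathcal T_d$, $d\le R\le\bar r$, and $B_R(x_0)\subset\Omega$. Then*
$$|\nabla w|\le C\,\mathcal E(x_0,R)^{1/p}+C\vartheta\log\log(1/d)\qquad\text{on }S.$$

*Proof.* Let $x_0=0$, $u(x):=w(x)+\nabla u_{\rm D}(0)\cdot x$, and $F:=\mathrm C\varphi_1(0,\cdot)-\mathrm C\varphi_1(0,0)$. Let $N$ be the gauge chosen in Section 3.1. Let $L$ be a large constant. If $R\le L^2d$, the assertion follows from $|S|\ge cd^n$. Otherwise, define

$$r_1:=\frac RL,\qquad\varepsilon_j:=\Big(\frac{r_j}R+\frac d{r_j}\Big)^{\beta/4},\qquad t_j:=\varepsilon_j^{1/(n(n+2))},\qquad r_{j+1}:=t_jr_j,$$

and stop at the first $J$ with $r_J<Ld$. For $j<J$ we have $\varepsilon_j\le(2/L)^{\beta/4}$, so $\varepsilon_j$ and $t_j$ are as small as we wish. In particular, we may assume $t_j\le1/4$. Also $t_j\ge d/r_j$. Consequently,

$$d\le r_J<Ld,\qquad\varepsilon_{j+1}\ge t_j\varepsilon_j,\qquad\sum_{j<J}\varepsilon_j^\gamma\le C.\tag{3.9}$$

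If $r_j\ge\sqrt{Rd}$, then $\log(R/r_{j+1})\ge(1+c)\log(R/r_j)$. If $r_j<\sqrt{Rd}$, then $\log(r_{j+1}/d)\le(1-c)\log(r_j/d)$. For $j<J$, both $\log(R/r_j)$ and $\log(r_j/d)$ lie between $\log L$ and $\log(1/d)$. Hence
$$J\le C\log\log(1/d).\tag{3.10}$$

Put $M_{j+1}:=(1+5\varepsilon_j^\gamma)M_j+\vartheta$. We claim that

$$r_j^{-n}\int_{B_{2r_j}}(N(\nabla u)-M_j)_+^p\le\varepsilon_jM_j^p\qquad\text{for }1\le j\le J.\tag{3.11}$$

Since $\varepsilon_1\ge1/L$, this holds for $j=1$ with some $M_1=C(L)\mathcal E(R)^{1/p}\ge\max(1,\vartheta)$.

Suppose (3.11) holds for some $j<J$. Then $\mathcal E(2r_j)\le CM_j^p$. By Proposition 2.2, Lemma 3.3 applies to $u(r_j\,\cdot)/(r_jM_j)$ and $M_j^{-p}F(M_j\,\cdot)$, with $\varepsilon=\varepsilon_j$, $\theta=\vartheta/M_j$, and constants independent of $L$ and $j$. As $2r_{j+1}\le r_j/2$, the left-hand side of (3.11) for $j+1$ is at most
$$Ct_j^{-n}\varepsilon_j^{1+1/n}M_j^p=Ct_j^2\varepsilon_jM_j^p\le\varepsilon_{j+1}M_{j+1}^p,$$
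provided $L$ is large. This proves (3.11).

By (3.9), $M_J\le C(M_1+\vartheta J)$. Since $r_J\simeq d$ and $S\subset B_{2r_J}$, (3.11) for $j=J$ gives $|\nabla u|\le CM_J$ on $S$. It remains to use (3.10). □

### 3.3 The boundary estimate

At the boundary, we compare $w$ with the linear functions $\tau x_n$. No gauge is needed, since these slopes are ordered by the normal stress. For $F\in\mathcal F_\Lambda$ and $\tau\ge0$, put
$$g_F(\tau):=\partial_nF(\tau e_n)-\partial_nF(0).$$
This function is continuous and nondecreasing, and $g_F(\tau)\ge F(\tau e_n)/\tau-\Lambda$. So there is $T=T(p,\Lambda)$ such that $g_F(\tau)\le2$ implies $\tau\le T$. Let $q:=2np$.

**Lemma 3.5.** *Let $F\in\mathcal F_\Lambda$, let $U\subset B_1\cap\{x_n>0\}$ be open, and let $u\in W^{1,p}(B_1)$ be continuous and vanish outside $U$. Suppose that*
$$\int_{B_1}\langle\nabla u\rangle^p\le E,\qquad\int_{B_1}F(\nabla u)-F(\nabla v)\le E\varepsilon^{q+1}\quad\text{for all }v\in u+W_0^{1,p}(U),$$
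*and that $u\le\tau x_n+\varepsilon$ in $U$, where $\tau\ge0$ and $g_F(\tau)\le1$. If $0<\varepsilon\le\bar\varepsilon$, then there is $\tau'\ge\tau$ with*
$$g_F(\tau')=g_F(\tau)+2q\varepsilon^{1/4}\qquad\text{and}\qquad u\le\tau'x_n+C\varepsilon^2\ \text{ in }U\cap B_{1/4}.$$
*Here $\bar\varepsilon$ and $C$ depend only on $n,p,\Lambda,E$.*

*Proof.* Choose $\tau=\tau_0<\dots<\tau_{2q}=:\tau'\le T$ with $g_F(\tau_i)=g_F(\tau)+i\varepsilon^{1/4}$. Put
$$u_i:=(u-\tau_i|x_n|)_+,\quad U_i:=\{u_i>0\},\quad\rho_i:=1-\frac i{4q},\quad X_i:=\int_{U_i\cap B_{\rho_i}}\langle\nabla u\rangle^p,$$
and $D_i:=D(\cdot,\tau_ie_n)$. Then $0\le u_i\le\varepsilon$ and $U_{i+1}\subset U_i\subset U$.

Let $\eta$ be a cut-off function between $B_{\rho_{i+1}}$ and $B_{\rho_i}$, and take $v:=u-\eta u_i$. On $U_i$, we have $\nabla v=(1-\eta)\nabla u+\eta\tau_ie_n-u_i\nabla\eta$. By convexity and (2.1),
$$D_i(\nabla v)\le(1-\eta)D_i(\nabla u)+C\varepsilon|\nabla\eta|\langle\nabla u\rangle^{p}\quad\text{on }U_i.$$
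Since $D_i-F$ is affine, the almost minimality of $u$ also holds for $D_i$. Thus

$$\int_{U_i}\eta D_i(\nabla u)\le C\varepsilon X_i+E\varepsilon^{q+1}.\tag{3.12}$$

With $\xi:=\nabla F(\tau_{i+1}e_n)-\nabla F(\tau_ie_n)$, we have the identity
$$D_i(\nabla u)=D_{i+1}(\nabla u)+D_i(\tau_{i+1}e_n)+\xi\cdot\nabla u_{i+1}\qquad\text{on }U_{i+1}.$$
As $\xi\cdot e_n=\varepsilon^{1/4}$, (2.2c) gives $D_i(\tau_{i+1}e_n)\ge c\varepsilon^{1/2}$. By (2.2b), the first two terms on the right then add up to at least $c\varepsilon^{1/2}\langle\nabla u\rangle^p$. For the third term,
$$\Big|\int\eta\,\xi\cdot\nabla u_{i+1}\Big|=\Big|\int u_{i+1}\,\xi\cdot\nabla\eta\Big|\le C\varepsilon X_i .$$
Hence (3.12) gives $X_{i+1}\le C\varepsilon^{1/2}(X_i+\varepsilon^q)$. After $2q$ steps, $X_{2q}\le C\varepsilon^q$.

By Morrey's inequality, $u_{2q}$ is bounded by $C$ in $C^{0,1-n/p}$, and $1-n/p\ge1/p$. If $u_{2q}(x)=a>0$ for some $x\in B_{1/4}$, then $U_{2q}\cap B_{1/2}$ contains a ball of radius $ca^p$. So $a^{np}\le C\varepsilon^{2np}$, that is, $a\le C\varepsilon^2$. □

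**Proposition 3.6.** *For all $x_0\in\partial\Omega$ and $r\ge d$, we have $\mathcal E(x_0,r)\le C$.*

*Proof.* Choose coordinates with $x_0=0$ and $\Omega\subset\{x_n>0\}$. Let $F:=G-G(0)\in\mathcal F_\Lambda$, with $G$ from Proposition 2.2. Let $L$ be a large constant, and let $Ld\le r\le1/L$.

Split $B_r\setminus B_{r/2}$ into $m$ annuli of equal width, and select the one on which the integral of $\langle\nabla w\rangle^p$ is least. Let $\eta$ decrease from $1$ to $0$ across it. Inserting $v=(1-\eta)w$ in (2.4) gives
$$\mathcal E(r/2)\le C\big(m^{-1}+L^{-\beta}\big)\mathcal E(2r)+C\Big(1+m^pr^{-p}\sup_{B_r}|w|^p\Big).$$
We fix $m$ large. Then, for all large $L$ and with $C_1$ independent of $L$,

$$\mathcal E(r/2)\le\tfrac12\mathcal E(2r)+C_1\Big(1+r^{-p}\sup_{B_r}|w|^p\Big).\tag{3.13}$$

Put
$$E_0:=2C_1\big(1+(T+1)^p\big),\qquad r_j:=4^{-j}/L,\qquad\varepsilon_j:=(r_j+d/r_j)^{\beta/(q+1)}.$$
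Let $J\ge0$ be the first index with $r_J<Ld$. By choosing $L$ large, independently of $d$, we make $2q\sum_{j<J}\varepsilon_j^{1/4}\le1$ and make all $\varepsilon_j$, $j<J$, as small as needed below.

For $M\ge1$, put $F^\pm:=M^{-p}F(\pm M\,\cdot)\in\mathcal F_\Lambda$. We claim that, for $0\le j\le J$, there are $\tau_j^\pm\ge0$ with

$$\mathcal E(2r_j)\le E_0M^p,\qquad\pm w\le M(\tau_j^\pm x_n+\varepsilon_jr_j)\ \text{ in }\Omega\cap B_{r_j},\qquad g_{F^\pm}(\tau_j^\pm)=2q\sum_{i<j}\varepsilon_i^{1/4}.\tag{3.14}$$

By (2.3) and $\varepsilon_0\ge1/L$, this holds for $j=0$ with $\tau_0^\pm=0$ and a constant $M=M(L)$.

Suppose (3.14) holds for some $j<J$. Then $|w|\le M(T+1)r_j$ on $B_{r_j}$, and (3.13) gives the first assertion for $j+1$. By Proposition 2.2, Lemma 3.5 applies to $\pm w(r_j\,\cdot)/(r_jM)$ and $F^\pm$, with $\varepsilon=\varepsilon_j$ and $E=CE_0$. Its constants depend on neither $L$ nor $M$. It gives the other two assertions, since
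$$C\varepsilon_j^2r_j\le\varepsilon_jr_j/16\le\varepsilon_{j+1}r_{j+1}.$$

Thus (3.14) holds. Every $r\in[d,2r_0]$ satisfies $r\le2r_j\le Cr$ for some $j\le J$, and larger $r$ are covered by (2.3). □

*Proof of Proposition 3.1.* By (2.3), we may assume $d\le\bar r$. Let $x_0\in S\in\mathcal T_d$, and let $x_1$ be a point of $\partial\Omega$ nearest to $x_0$.

If $|x_0-x_1|<d$, then $S\subset B_{2d}(x_1)$. Proposition 3.6 then gives $|\nabla w|\le C$ on $S$.

Otherwise, put $R:=\min(|x_0-x_1|,\bar r)\ge d$. Then $\mathcal E(x_0,R)\le C$. This follows from (2.3) if $R=\bar r$, and from $B_R(x_0)\subset B_{2R}(x_1)$ and Proposition 3.6 if not. Proposition 3.4 now applies.

In both cases, $|\nabla u_d|\le C+C\vartheta\log\log(1/d)$ on $S$. By Lemma 2.1(i), the same bound holds for $\varrho_d$. Finally, $\vartheta=0$ in cases (i) and (iii). □

### 3.4 Remarks

**Remark 3.7.** The polynomial form of $\varphi_1$ is essential only in Lemma 3.2. Assertion (i) holds, with the same proof, if $\varphi_1(x,\cdot)$ is a $C^2$-function that is coercive as in (1.1a) and satisfies
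$$|\nabla_s^j\varphi_1|\le C\langle s\rangle^{p-j}\quad(j=0,1,2),\qquad|\varphi_1(x,s)-\varphi_1(x',s)|\le C|x-x'|^\alpha\langle s\rangle^p.$$

**Remark 3.8.** Convexity of $\Omega$ cannot be dropped. Take $\varphi_1=|s|^4$ and $\varphi_0=0$. At a re-entrant corner of a polygon, there is a solution that vanishes on the two adjacent sides and is homogeneous of a degree less than one [23]. The discrete solutions with its boundary values converge to it, so their gradients cannot stay bounded.

**Remark 3.9.** The factor $\log\log(1/d)$ in (ii) comes only from adding the defect $\vartheta$ at each of the $J$ steps in Proposition 3.4. We do not claim that it is sharp.

## 4 CONSEQUENCE FOR THE METHOD OF MOMENTS AND EXAMPLES

### 4.1 The role of the radius in the semidefinite relaxation

For $\varrho\ge1$, let $\mathcal Q_\kappa$ be the cone of polynomials $q_0+(\varrho^2-|s|^2)q_1$, where $q_0$ and $q_1$ are sums of squares of degrees at most $2\kappa$ and $2\kappa-2$. The program $(\mathscr{MP}_{d,\kappa})$ of [18] replaces each $\nu_S$ in $(\mathscr{RP}_d)$ by a linear functional $m_S$ on the polynomials of degree at most $2\kappa$, subject to
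$$m_S(1)=1,\qquad m_S(s)=\nabla u|_S,\qquad m_S\ge0\ \text{ on }\mathcal Q_\kappa.$$
The last condition says that the moment matrix and the localizing matrix are positive semidefinite.

We use a theorem of Slot [21]. There are $\kappa_0$ and $C$, depending only on $n$ and $p$, such that $f+C\kappa^{-2}\in\mathcal Q_\kappa$ whenever $\kappa\ge\kappa_0$, $\deg f\le p$, and $0\le f\le1$ on $B_\varrho$. It is stated there for $\varrho=1$, and the general case follows by scaling.

**Proposition 4.1.** *Let $p>n\ge2$, let* (1.1) *hold, and let $\kappa\ge\kappa_0$. In cases* (i) *and* (iii) *of Proposition 3.1, there is a radius $\varrho$, independent of $d$, for which*
$$0\le\min(\mathscr{RP}_d)-\inf(\mathscr{MP}_{d,\kappa})\le C\kappa^{-2}.$$
*In case* (ii)*, this holds with $\varrho=C\log\log(1/d)$ and with the upper bound $C(\log\log(1/d))^p\kappa^{-2}$.*

*Proof.* Take $\varrho\ge\max(1,\varrho_d)$. Then every solution of $(\mathscr{RP}_d)$ is feasible for $(\mathscr{MP}_{d,\kappa})$, which gives the first inequality.

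Conversely, let $(u,m)$ be feasible and let $a:=\nabla u|_S$. Then $|a|^2\le m_S(|s|^2)\le\varrho^2$. The polynomial
$$f(s):=\varphi_S(s)-\mathrm C\varphi_S(a)-\nabla\mathrm C\varphi_S(a)\cdot(s-a)$$
satisfies $0\le f\le C\varrho^p$ on $B_\varrho$. By Slot's theorem,
$$m_S(\varphi_S)-\mathrm C\varphi_S(a)=m_S(f)\ge-C\varrho^p\kappa^{-2}.$$
Summing over $S$ with the weights $|S|$, we find that the cost of $(u,m)$ is at least $\Phi_d(u)-C\varrho^p\kappa^{-2}$. Proposition 3.1 supplies the stated choices of $\varrho$. □

In particular, under (1.1), refining a planar mesh requires no increase of $\kappa$ to maintain a given accuracy of the moment relaxation.

### 4.2 Examples

**Example 4.2.** Let $n=2$ and
$$\varphi_1(x,s)=s_1^4-s_1^2s_2^2+s_2^4+\sum_{|\iota|\le3}g_\iota(x)s^\iota,$$
with arbitrary Hölder coefficients $g_\iota$. Then $\partial^2\varphi_1/\partial s_2^2<0$ for all large $s$ with $|s_2|\le|s_1|/3$. Every such gradient splits into a nontrivial Young measure, and the envelope is affine along a segment through it. The relaxed problem thus fails to be elliptic on an unbounded sector. Nevertheless, Proposition 3.1(i) places all discrete optimal measures in one ball.

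**Example 4.3.** Condition (3.1b) holds for every convex $\varphi_1(x,\cdot)$ satisfying (1.1a), however degenerate its Hessian is. It also holds, with $R_0=|a|$, for the double-well potential $|s-a|^2|s+a|^2$ of the benchmark in [18]. Under (1.1), a fixed radius therefore suffices for this potential in three dimensions as well.

## APPENDIX: CONVEX ENVELOPES

*Proof of Lemma 2.1.* (i) We have $c_1|s|^p-c_2\le\mathrm C\varphi(s)\le C\langle s\rangle^p$. Hence any subgradient $\sigma$ of $\mathrm C\varphi$ at $a$ satisfies $|\sigma|\le C\langle a\rangle^{p-1}$. Optimal measures exist because $\varphi$ grows superlinearly.

Let $\nu$ be optimal at $a$. The nonnegative function $t\mapsto\varphi(t)-\mathrm C\varphi(a)-\sigma\cdot(t-a)$ has zero integral with respect to $\nu$, so it vanishes on $\operatorname{supp}\nu$. There we get $\nabla\varphi(t)=\sigma$ and
$$c_1|t|^p\le C\langle a\rangle^p+C\langle a\rangle^{p-1}|t|,$$
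which gives $|t|\le C\langle a\rangle$.

Translating $\nu$ by $\pm b$ with $|b|\le1$, we obtain
$$0\le\mathrm C\varphi(a+b)+\mathrm C\varphi(a-b)-2\,\mathrm C\varphi(a)\le\int\big(\varphi(t+b)+\varphi(t-b)-2\varphi(t)\big)\,\nu(\mathrm dt)\le C\langle a\rangle^{p-2}|b|^2 .$$
Thus $\mathrm C\varphi\in C^{1,1}_{\rm loc}$, and (2.1) holds for $\mathrm C\varphi-\mathrm C\varphi(0)$.

(ii) Estimate (2.2a) follows from (2.1) and $F(s)\le s\cdot\nabla F(s)$. Estimate (2.2b) follows from (2.1) and Young's inequality.

For (2.2c), put $\xi:=\nabla F(s)-\nabla F(t)$ and $R:=\langle s\rangle+\langle t\rangle$, so that $|\xi|\le CR^{p-1}$. For $|b|\le R$,
$$0\le D(s-b,t)\le D(s,t)-\xi\cdot b+CR^{p-2}|b|^2 .$$
The choice $b=cR^{2-p}\xi$, with $c$ small, gives (2.2c). □
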